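# Sharp Mistake Bounds for Sparse Classifiers on Trapezoidal Data Streams against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

In a trapezoidal data stream the number of features grows with time, and common learners keep only a fraction $B<1$ of their weights. For one such learner, FLLS, Gu, Qian and Hou state the Perceptron mistake bound $N=R^2\|\mathbf u\|^2$, which does not depend on $B$. We show that this bound fails. We then determine what replaces it on separable streams when the adversary fixes the separator in advance and sees each classifier. For any nondecreasing schedule of dimensions and sparsity budgets, a recursion on concave majorants assigns a cost to each set of rounds. Suppose the budgets are large compared with $\varepsilon^{-2}N^2\log T$, where $T$ is the horizon. Then every learner can be made to err on any set of cost at most $(1-\varepsilon)^2N$, while a randomized Perceptron with all labels and dense memory keeps the cost of its mistakes at most $N/(1-\varepsilon)^2$. Both statements hold with high probability. We also obtain explicit answers for three schedules: the exact number of mistakes in large constant dimension (away from its jumps in $N$), the optimal coefficient of $N$ under geometric growth, and the limiting error rate under polynomial growth. The last two are attained with selectively queried labels.

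CCS Concepts: • **Theory of computation** → **Online learning theory**.

Additional Key Words and Phrases: trapezoidal data streams, sparse classifiers, mistake bounds, lower bounds

## 1 INTRODUCTION

A monitoring network that keeps adding sensors produces instances of increasing dimension. Such data form a trapezoidal data stream [2]. To keep prediction cheap, a learner may be required to use only a fraction $B$ of the features seen so far. The FLLS algorithm of Gu, Qian and Hou [1] does so by truncating its classifier after each update, and it also limits its label queries. Suppose the instances have norm at most $R$ and a vector $\mathbf u$ separates them with margin one. Theorem 1 of [1] states that FLLS, with query parameter $\rho=1$, makes at most $N=R^2\|\mathbf u\|^2$ mistakes in expectation.

This cannot hold. Take two features, $B=1/2$, $\mathbf u=(1,1)$ and $\operatorname{sign}(0)=+1$. In every round some weight $i$ is zero, and the instance $-\mathbf e_i$ with label $-1$ is misclassified. FLLS always queries an instance of score zero, so its run is deterministic and the stream can be fixed in advance. This contradicts Theorems 1–4 of [1]. The faulty step is Sub-case 2.2 of their Lemma 1, which asserts that sparsification never increases the distance to the comparator.

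The example does not tell us what the correct bound is. Two difficulties arise. First, new features help both sides: the adversary gets new directions and the learner gets a larger budget. Second, a mistake may come from ignorance of $\mathbf u$, from inability to represent it, or partly from each. We handle both difficulties by computing the squared norm that a separator needs in order to cause mistakes in a prescribed set of rounds.

Our adversary fixes $\mathbf u$ in advance and sees each classifier before choosing the instance. Against deterministic learners this is the usual worst case over fixed streams. The contributions are as follows.

1. For every nondecreasing schedule with large enough budgets, we determine the required squared norm up to a factor arbitrarily close to one (Theorems 1 and 2). Both bounds concern learners with all labels and unrestricted memory.
2. In large constant dimension, the minimax number of mistakes is the largest $n\le T$ with $1+B+\dots+B^{n-1}<N$, unless $N$ equals such a sum. On every schedule of large initial dimension and sufficient length, at least $(2-B)(N-1)$ mistakes can be forced with high probability (Theorem 4).
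3. If the dimension is multiplied by $r>1$ in each round, the minimax number on long streams is $\kappa N-O(1)$, for an explicit $\kappa=\kappa(B,r)$. This is attained by a learner that stores only its sparse classifier and uses the query rule of FLLS (Theorem 5).
4. If the dimension grows polynomially, we find the limiting minimax error rate. Any expected number of labels that tends to infinity suffices to attain it (Theorem 6). For linear growth, $B=1/2$ and integer $N\ge3$, the rate is $1-2^{3-N}$.

Section 2 reviews earlier work. Section 3 defines the cost and the algorithms, and Section 4 proves the general bounds. Section 5 treats particular schedules, and Section 6 concludes.

## 2 RELATED WORK

The problem combines a growing feature space with a budget on the classifier. We review the two topics in turn.

### 2.1 Online Learning from Growing Feature Spaces

Zhang et al. [2] introduced trapezoidal streams and the combination of passive-aggressive updates with proportional truncation. Beyazit et al. [3] also allow features to vanish. FLLS [1] adds the margin-based queries of Cesa-Bianchi et al. [4] and Lu et al. [5]. Without truncation, padding with zeros reduces a trapezoidal stream to an ordinary one, and Novikoff's bound $N$ applies [6].

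### 2.2 Online Learning under a Budget

Wang et al. [7] truncate to a fixed number of features, while Langford et al. [8] encourage sparsity without a hard limit. Liu and Barber [9] measure how far thresholding operators are from convex projections.

The closest mistake bounds concern budgets on support vectors. Dekel et al. [10] show that a fixed budget limits the norm of the comparators a learner can compete with. Our opening example and Lemma 3 use the same kind of obstruction. Cavallanti et al. [11] analyze random removal, and the potential argument of Theorem 5 is in the spirit of [4, 11]. A learner that shows its classifier to the adversary resembles one that asks equivalence queries [12].

Our sampling step is the known minimum-variance unbiased sparsification [13, 14], implemented with Srinivasan's rounding [15]. The quantity it minimizes is the squared $k$-support norm [16]. The norm increment in Theorem 3 is standard for online maximum-margin learning [17].

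The new ingredients are the cost recursion, the adversary that realizes it, and the mixing of earlier iterates that matches it. We know of no earlier matching bounds in this model for a budget that grows with the feature space.

## 3 OUR PROPOSED APPROACH

### 3.1 Notations

A *schedule* consists of integer dimensions $1\le d_1\le\dots\le d_T$ and integer budgets $0=k_1\le\dots\le k_T$, with $k_t\le d_t$. The *proportional budget* of [1] is $k_t=\lfloor Bd_{t-1}\rfloor$, where $0<B<1$ and $d_0=0$. FLLS obeys it whenever $Bd_1\ge1$. Vectors are padded with zeros, $\Pi_t$ keeps the first $d_t$ coordinates, and norms are Euclidean. We scale so that $R=1$ and assume $N\ge1$.

The adversary first fixes $\mathbf u$ with $\|\mathbf u\|^2\le N$. In round $t$ the learner chooses $\mathbf w_t\in\mathbb R^{d_t}$ with at most $k_t$ nonzero entries. The adversary sees $\mathbf w_t$ and chooses a *legal* example, meaning

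$$\mathbf x_t\in\mathbb R^{d_t},\qquad \|\mathbf x_t\|\le1,\qquad y_t\in\{-1,+1\},\qquad y_t\,\mathbf u\cdot\mathbf x_t\ge1 .$$

The prediction is the sign of $q_t=\mathbf w_t\cdot\mathbf x_t$, with $\operatorname{sign}(0)=+1$. For the other tie rule, negate the instances and labels in our constructions. Let $M_T(N)$ be the minimax expected number of mistakes over randomized learners that receive all labels and have unrestricted memory.

A *pattern* is a set $S\subseteq[T]=\{1,\dots,T\}$ that contains round 1. Put $V_0=0$ and define recursively

$$V_t=1+F_{t-1}(k_t)\qquad(t\in S),\tag{1}$$

$$F_t(x)=\max\{(1-\theta)V_i+\theta V_j:\ (1-\theta)d_i+\theta d_j\le x\},\tag{2}$$

where $i,j$ range over $\{0\}\cup(S\cap[t])$ and $\theta$ over $[0,1]$. Thus $F_t$ is the least nondecreasing concave function on $[0,\infty)$ lying above the points $(d_s,V_s)$ recorded so far. Since $F_t$ and $k_t$ are nondecreasing in $t$, so is $V_t$. Define

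$$c(S)=V_{\max S},\qquad n_T(N)=\max\{|S|:\ c(S)\le N\}.$$

We call $c(S)$ the *cost* of $S$. If $k_t=d_{t-1}$, so that nothing must be discarded, then $c(S)=|S|$. These definitions also make sense for real-valued schedules.

### 3.2 The Proposed Algorithms

The *hull Perceptron* (HP) stores a vector $\mathbf a_s\in\mathbb R^{d_s}$ for each recorded point. An early vector uses few features, while a late vector has made more progress. HP mixes the two vectors that give the most progress within the current budget.

**Algorithm 1** (HP). Start with $S=\emptyset$ and $\mathbf a_0=\mathbf 0$. In round $t$:

1. Choose $i,j,\theta$ attaining $F_{t-1}(k_t)$ in (2).
2. Set $\mathbf z_t=(1-\theta)\mathbf a_i+\theta\mathbf a_j$ and $\mathbf w_t=\mathrm{sample}(\mathbf z_t,k_t)$.
3. Predict and receive $y_t$.
4. If $t=1$ or the prediction is wrong, add $t$ to $S$, compute $V_t$ by (1), and store $\mathbf a_t=\mathbf w_t+y_t\mathbf x_t$.

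We use two further learners when labels are scarce.

*Margin truncation* (MT) queries the first label, and then each label independently with probability $p$. Let $\mathbf m_t$ be the vector of least norm with $y_s\mathbf m_t\cdot\mathbf x_s\ge1$ for all queried $s<t$. The classifier $\mathbf w_t$ keeps the $k_t$ entries of $\mathbf m_t$ of largest magnitude. For $p=1$, MT is deterministic.

*Age truncation* (AT) starts from $\mathbf w_1=\mathbf 0$. Like FLLS, it queries with probability $\rho/(\rho+|q_t|)$, where $\rho\ge1$. It changes its classifier only after a queried mistake, when it forms $\mathbf w_t+y_t\mathbf x_t$ and keeps $\lfloor Bd_t\rfloor$ coordinates. To choose them, it groups the features into blocks by arrival round. It keeps whole blocks, oldest first, while they fit, and fills the remaining places uniformly at random from the next block.

### 3.3 The Sparsity Strategy

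We use the following result of Srinivasan [15]. If $p_1,\dots,p_d\in[0,1]$ have integer sum $k$, one can draw $\xi\in\{0,1\}^d$ with $\sum_i\xi_i=k$ and $\mathbb E\xi_i=p_i$ such that, for every set $J$,

$$\mathbb E\prod_{i\in J}\xi_i\le\prod_{i\in J}p_i,\qquad \mathbb E\prod_{i\in J}(1-\xi_i)\le\prod_{i\in J}(1-p_i).\tag{3}$$

**Algorithm 2** ($\mathrm{sample}(\mathbf z,k)$).

1. If $\mathbf z$ has at most $k$ nonzero entries, return $\mathbf z$.
2. Otherwise choose $\tau>0$ so that the numbers $p_i=\min\{1,|z_i|/\tau\}$ sum to $k$.
3. Draw $\xi$ as above and return $w_i=\xi_iz_i/p_i$, with $0/0=0$.

When $k_t=0$, HP has $\mathbf z_t=\mathbf 0$, so step 1 applies.

## 4 THEORETICAL ANALYSIS

We begin with two lemmas. The first describes how $F_t$ changes and underlies the lower bound. The second controls the sampling step and underlies the upper bound.

**Lemma 1.** *Let $f_t(i)=F_t(i)-F_t(i-1)$ for integers $i\ge1$. For each $t\in S$ there is $\lambda_t\in[0,V_t/d_t]$ such that*

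$$f_t(i)=\max\{f_{t-1}(i),\lambda_t\}\quad(i\le d_t),\qquad f_t(i)=0\quad(i>d_t),\qquad \sum_if_t(i)=V_t .$$

*Proof.* The function $F_{t-1}$ is linear between integers. It is constant from $d_t$ on, with value at most $V_t$. By continuity, some $\lambda\ge0$ satisfies $\sum_{i\le d_t}\max\{f_{t-1}(i),\lambda\}=V_t$, and then $\lambda\le V_t/d_t$.

Let $F$ be the piecewise linear function with $F(0)=0$ that has these slopes up to $d_t$ and is constant afterwards. It is nondecreasing and concave, it dominates $F_{t-1}$, and $F(d_t)=V_t$. It equals $F_{t-1}$ up to some point and is linear from there to $d_t$. Hence every nondecreasing concave function above $F_{t-1}$ and $(d_t,V_t)$ dominates $F$. So $F=F_t$. □

**Lemma 2.** *Let $k\ge1$ and $A>0$. Suppose that $g_i\in[0,1]$ satisfy $\sum_ig_i\le k$ and $\sum_iz_i^2/g_i\le A$. Then $\mathbf w=\mathrm{sample}(\mathbf z,k)$ always has at most $k$ nonzero entries and $\|\mathbf w\|^2\le A$. For fixed $\mathbf u$ with $\|\mathbf u\|^2\le N$ and for $\varepsilon>0$,*

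$$\Pr[\mathbf u\cdot\mathbf w<\mathbf u\cdot\mathbf z-\varepsilon]\le\exp\left(-\frac{\varepsilon^2k}{NA}\right).$$

*Proof.* If step 1 applies, the claims are immediate. Otherwise exactly $k$ coordinates are selected. Those with $p_i=1$ are always selected, and the other selected entries have magnitude $\tau$. Thus $\|\mathbf w\|^2$ is not random, it equals its mean $\sum_iz_i^2/p_i$, and it is at least $k\tau^2$.

The number $p_i$ minimizes $z_i^2/g+\tau^2g$ over $g\in[0,1]$. Summing over $i$ gives $\|\mathbf w\|^2+\tau^2k\le A+\tau^2k$. Hence $\|\mathbf w\|^2\le A$ and $\tau^2\le A/k$.

Write $\mathbf u\cdot(\mathbf z-\mathbf w)=\sum_ic_i(\xi_i-p_i)$, where the sum is over $0<p_i<1$ and $|c_i|=\tau|u_i|$. Split it as $X_++X_-$ according to the sign of $c_i$. Expanding the products and using (3) shows that, at positive arguments, the moment generating function of each part is at most that for independent $\xi_i$. By Cauchy–Schwarz and Hoeffding's lemma, for $s>0$,

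$$\mathbb Ee^{s(X_++X_-)}\le\big(\mathbb Ee^{2sX_+}\,\mathbb Ee^{2sX_-}\big)^{1/2}\le\exp\Big(\frac{s^2}{4}\sum_ic_i^2\Big)\le\exp\Big(\frac{s^2NA}{4k}\Big).$$

Markov's inequality with $s=2\varepsilon k/(NA)$ finishes the proof. □

We now show that every affordable pattern can be forced. The adversary reveals its separator gradually, along a martingale whose squared entries are the slopes in Lemma 1.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and let $S$ be a pattern with $c(S)\le(1-\varepsilon)^2N$. For every learner there are a separator with $\|\mathbf u\|^2\le N$ and an adversary under which all rounds of $S$ are mistakes with probability at least*

$$1-3\sum_{t\in S\setminus\{1\}}\exp\left(-\frac{\varepsilon^2d_t}{32N^2}\right).\tag{4}$$

*Proof.* **The separator.** Put $\mathbf v_0=\mathbf 0$. Given $\mathbf v_0,\dots,\mathbf v_{t-1}$, draw the coordinates of $\mathbf v_t$ independently, with

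$$v_t(i)\in\{\pm\sqrt{f_t(i)}\}\quad\text{and conditional mean }v_{t-1}(i).$$

This is possible because $f_t(i)\ge f_{t-1}(i)$. A coordinate whose slope is unchanged keeps its value. The $k$ largest squared entries of $\mathbf v_t$ sum to $F_t(k)$, and $\|\mathbf v_t\|^2=V_t$ for $t\in S$. Draw the whole path before the game and set $\mathbf u=\mathbf v_T/(1-\varepsilon)$. Then $\|\mathbf u\|^2\le N$.

Let $\mathcal G_s$ be generated by $\mathbf v_0,\dots,\mathbf v_s$ and all the learner's coins. Let $t$ be the first element of $S$ after $s$, if there is one, and let $s'>s$. By Lemma 1, each coordinate of $\mathbf v_{s'}$ either is frozen at its value in $\mathbf v_s$ or has magnitude at most $\sqrt{N/d_t}$. Put $\eta=\varepsilon/(4\sqrt N)$. For any $\mathcal G_s$-measurable vector $\mathbf e$ of norm at most one, Hoeffding's inequality gives

$$\Pr[\mathbf e\cdot(\mathbf v_{s'}-\mathbf v_s)>\eta\mid\mathcal G_s]\le\exp\left(-\frac{\eta^2d_t}{2N}\right)=\exp\left(-\frac{\varepsilon^2d_t}{32N^2}\right).\tag{5}$$

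**The examples.** We first describe a run that ignores legality. If the learner is undefined on some history, let it output zero there. For $t\in S$, let $\hat{\mathbf w}_t=\mathbf w_t/\|\mathbf w_t\|$ and put

$$\mathbf b_t=\mathbf v_t-(\mathbf v_t\cdot\hat{\mathbf w}_t)\hat{\mathbf w}_t,\qquad \mathbf x_t=-\mathbf b_t/\|\mathbf b_t\|,\qquad y_t=-1,$$

with $\mathbf 0/0=\mathbf 0$. Then $q_t=0$, so the learner errs. For $t\notin S$, repeat the first example. In this run $\mathbf w_t$ is $\mathcal G_{t-1}$-measurable and $\mathbf x_t$ is $\mathcal G_t$-measurable.

**Legality.** Consider the event that, for all $t\in S$,

$$|\hat{\mathbf w}_t\cdot(\mathbf v_t-\mathbf v_{t-1})|\le\eta\qquad\text{and}\qquad \mathbf x_t\cdot(\mathbf v_T-\mathbf v_t)\le\eta .\tag{6}$$

The first condition is automatic for $t=1$, since $\mathbf w_1=\mathbf 0$. The second is automatic for $t=\max S$. For other $t$, (5) bounds its failure probability in terms of the next element of $S$. So the event has probability at least (4).

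Assume (6). Since $\mathbf w_t$ has at most $k_t$ nonzero entries,

$$(\mathbf v_{t-1}\cdot\hat{\mathbf w}_t)^2\le F_{t-1}(k_t)=V_t-1 .$$

Therefore

$$\|\mathbf b_t\|^2\ge V_t-\big(\sqrt{V_t-1}+\eta\big)^2\ge1-2\eta\sqrt N-\eta^2\ge1-\tfrac34\varepsilon .$$

It follows that $y_t\mathbf v_T\cdot\mathbf x_t\ge\|\mathbf b_t\|-\eta\ge1-\varepsilon$. Thus every example is legal.

The actual adversary follows this run until a proposed example is illegal. From then on it presents $\Pi_1\mathbf u/\|\Pi_1\mathbf u\|$ with label $+1$, which is legal because $F_T(d_1)\ge1$. The two runs agree on the event (6). Averaging over the path gives one fixed path, and hence one fixed $\mathbf u$, with success probability at least (4). □

For a deterministic learner, Theorem 1 gives a fixed stream whenever (4) is positive. The same holds for FLLS when $S=[T]$, because all scores in the construction are zero and FLLS then queries every label.

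The next theorem is the converse. Its proof is Novikoff's argument, with $V_t$ in place of the number of mistakes.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, and let $S$ consist of round 1 and the mistakes of HP. For every separator with $\|\mathbf u\|^2\le N$ and every adversary,*

$$\Pr\left[c(S)\le\frac N{(1-\varepsilon)^2}\right]\ge1-\sum_{t=2}^T\exp\left(-\frac{\varepsilon^2k_t}{4N^2}\right).$$

*Proof.* We may assume $k_2\ge1$, since otherwise the claim is vacuous. We maintain, for every stored vector,

$$\|\mathbf a_s\|^2\le V_s,\qquad \mathbf u\cdot\mathbf a_s\ge(1-\varepsilon)V_s .\tag{7}$$

By Cauchy–Schwarz, (7) implies $V_s\le N/(1-\varepsilon)^2\le4N$. It holds for $s=0$, and for $s=1$ because $\mathbf a_1=y_1\mathbf x_1$.

Suppose (7) holds before round $t\ge2$. Put $A=F_{t-1}(k_t)$, so that $0<A\le4N$. With $i,j,\theta$ as in Algorithm 1, define

$$g_l=(1-\theta)\mathbb 1[l\le d_i]+\theta\,\mathbb 1[l\le d_j].$$

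Then $\sum_lg_l\le k_t$, and Cauchy–Schwarz gives

$$z_t(l)^2\le g_l\big((1-\theta)a_i(l)^2+\theta a_j(l)^2\big).$$

Hence $\sum_lz_t(l)^2/g_l\le A$. Also $\mathbf u\cdot\mathbf z_t\ge(1-\varepsilon)A$.

By Lemma 2, $\|\mathbf w_t\|^2\le A$. Moreover $\mathbf u\cdot\mathbf w_t\ge(1-\varepsilon)A-\varepsilon$, except with conditional probability at most $\exp(-\varepsilon^2k_t/(4N^2))$. If this inequality holds and round $t$ is a mistake, then $y_tq_t\le0$ and

$$\|\mathbf a_t\|^2\le A+1=V_t,\qquad \mathbf u\cdot\mathbf a_t\ge(1-\varepsilon)A-\varepsilon+1=(1-\varepsilon)V_t .$$

So (7) is preserved. A union bound over $t$ completes the proof. □

HP needs neither $N$ nor $\varepsilon$. Together, the two theorems give the exact value of the game in large dimension.

**Corollary 1.** *Fix $T$. Consider schedules indexed by $m\to\infty$ such that all $d_t/m$, and all $k_t/m$ with $t\ge2$, converge to positive limits. If $N$ is not the cost of a pattern in the limiting schedule, then $M_T(N)$ converges to the number $n_T(N)$ of that schedule.*

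*Proof.* Costs do not change when dimensions and budgets are scaled together. They are also continuous in the schedule. Indeed, concavity gives $F_t(\gamma x)\le\gamma F_t(x)$ for $\gamma\ge1$. By induction, if two schedules agree entrywise within a factor $\gamma$, their costs agree within a factor $\gamma^{2T}$.

There are finitely many patterns. So for some $\varepsilon>0$ and all large $m$, every pattern of limiting cost below $N$ costs at most $(1-\varepsilon)^2N$, and every other pattern costs more than $N/(1-\varepsilon)^2$. The failure probabilities in Theorems 1 and 2 tend to zero, which proves the claim. □

Theorem 2 needs all labels and large budgets. Both requirements can be removed if we allow some exceptional rounds.

**Theorem 3.** *For every schedule, every $0<p\le1$ and every $0<\varepsilon<1$, the expected number of mistakes of MT is at most*

$$n_T\left(\frac N{(1-\varepsilon)^2}\right)+\frac N{p\varepsilon^2}.$$

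*Proof.* Since $\mathbf u$ is feasible, $\|\mathbf m_t\|^2\le N$. Call a round $t\ge2$ *exceptional* if $y_t\mathbf m_t\cdot\mathbf x_t<1-\varepsilon$. The vector $\mathbf m_t$ is the projection of the origin onto a convex set containing $\mathbf m_{t+1}$. So in a queried exceptional round,

$$\|\mathbf m_{t+1}\|^2-\|\mathbf m_t\|^2\ge\|\mathbf m_{t+1}-\mathbf m_t\|^2>\varepsilon^2 .$$

At most $N/\varepsilon^2$ exceptional rounds are therefore queried. Each is queried with conditional probability $p$, so their expected total number is at most $N/(p\varepsilon^2)$.

Let $S$ consist of round 1 and the mistakes that are not exceptional. We show by induction that $\|\mathbf m_t\|^2\ge(1-\varepsilon)^2V_t$ for $t\in S\setminus\{1\}$. This gives $c(S)\le N/(1-\varepsilon)^2$ and proves the theorem.

Fix such a $t$. Let $H(k)$ be the sum of the $k$ largest squared entries of $\mathbf m_t$, interpolated linearly. It is nondecreasing and concave. The first example gives $H(d_1)\ge1=V_1$. For $s\in S$ with $1<s<t$, the vector $\Pi_s\mathbf m_t$ satisfies the constraints that define $\mathbf m_s$. Thus

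$$H(d_s)\ge\|\Pi_s\mathbf m_t\|^2\ge\|\mathbf m_s\|^2\ge(1-\varepsilon)^2V_s .$$

It follows that $H\ge(1-\varepsilon)^2F_{t-1}$. Round $t$ is a mistake and is not exceptional, so $y_t(\mathbf m_t-\mathbf w_t)\cdot\mathbf x_t\ge1-\varepsilon$. Therefore

$$\|\mathbf m_t\|^2=H(k_t)+\|\mathbf m_t-\mathbf w_t\|^2\ge(1-\varepsilon)^2\big(F_{t-1}(k_t)+1\big)=(1-\varepsilon)^2V_t .\qquad\square$$

## 5 EVALUATION ON GROWTH SCHEDULES

We now evaluate the game analytically for the proportional budget $k_t=\lfloor Bd_{t-1}\rfloor$.

### 5.1 Constant Dimension and a Bound for All Schedules

**Theorem 4.** *Fix $B$, $T$ and $N>1$.*

*(a) Suppose $d_t=d$ for all $t$, and $N$ is not of the form $1+B+\dots+B^{n-1}$. Then*

$$\lim_{d\to\infty}M_T(N)=\max\{n\le T:\ 1+B+\dots+B^{n-1}<N\}.$$

*(b) Let $n=\lceil(2-B)(N-1)\rceil$ and $T\ge n$. On every schedule, every learner can be made to err in all of the first $n$ rounds with probability $1-o(1)$ as $d_1\to\infty$. The convergence is uniform over schedules and learners.*

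*Proof.* (a) In the limiting schedule $d_t=1$, and $k_t=B$ for $t\ge2$. On $[0,1]$ the function $F_t$ is the chord from the origin to the latest point. So (1) becomes $V\mapsto1+BV$, and Corollary 1 applies.

(b) Take $S=[n]$, and put $e_t=V_t-V_{t-1}\ge0$ and $e_0=0$. The line $x\mapsto V_{t-1}+e_tx/d_t$ lies above all points recorded up to round $t$. Hence $F_t(k_{t+1})\le V_{t-1}+Be_t$, which gives

$$e_{t+1}\le1-(1-B)e_t\qquad(0\le t<n).$$

In particular $e_n\le1$. Summing gives $V_n\le n-(1-B)(V_n-e_n)$, so

$$c([n])\le1+\frac{n-1}{2-B}<N .$$

Apply Theorem 1 with an $\varepsilon$ that depends only on $B$ and $N$. □

For $N<1/(1-B)$ and a long horizon, the value in (a) is $\lfloor\log_B(1-(1-B)N)\rfloor$. The expression inside the floor tends to $N$ as $B\to1$.

For the remaining schedules, a separator known to the learner already gives the lower bounds we need. This avoids any condition on the initial dimension.

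**Lemma 3.** *Let $S$ be a pattern and let $G:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. Suppose that $G(d_1)\ge1$, and that $G(d_t)\ge1+G(k_t)$ for $t\in S\setminus\{1\}$. Then a separator of squared norm $G(d_{\max S})$ lets the adversary force, with certainty, a mistake in every round of $S$.*

*Proof.* Put $u_1^2=G(1)$ and $u_i^2=G(i)-G(i-1)$ for $2\le i\le d_{\max S}$, and let the other entries be zero. These squares are nonincreasing. For $t\in S$, let $\mathbf b_t$ be the component of $\Pi_t\mathbf u$ orthogonal to $\mathbf w_t$. Then $\|\mathbf b_1\|^2=G(d_1)\ge1$, and $\|\mathbf b_t\|^2\ge G(d_t)-G(k_t)\ge1$ for $t>1$. The instance $-\mathbf b_t/\|\mathbf b_t\|$ with label $-1$ is legal and misclassified. Outside $S$, repeat the first example. □

### 5.2 Geometric Growth

For $r>1$, put

$$j=\lfloor\log_r(1/B)\rfloor,\qquad \kappa=1+j+\frac{1-Br^j}{1-1/r}.$$

**Theorem 5.** *Suppose that $d_t=d_1r^{t-1}$ and $Bd_t$ are integers for $t\le T$. Then*

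$$\min\left\{T,\left\lfloor\kappa(N-1)-\frac1{r-1}\right\rfloor\right\}\le M_T(N)\le\kappa N .$$

*Moreover, on any stream with this schedule and $\|\mathbf x_t\|\le1$, separable or not, the number $M$ of mistakes of AT satisfies, for every fixed $\mathbf u$,*

$$\mathbb EM\le\kappa\|\mathbf u\|^2+2\,\mathbb E\sum_{t=1}^T\ell_t^*,\qquad \ell_t^*=\max\{0,1-y_t\mathbf u\cdot\mathbf x_t\}.\tag{8}$$

*Proof.* **Upper bound.** Consider a coordinate $i$ that arrives in round $s$. If AT truncates in round $t\ge s$, it drops this coordinate with probability

$$\pi_{t,i}=\min\left\{1,\frac{(d_s-Bd_t)_+}{d_s-d_{s-1}}\right\}\le\min\left\{1,\frac{(1-Br^{t-s})_+}{1-1/r}\right\}.$$

The right side equals one for $t-s<j$ and zero for $t-s>j$. Hence $\sum_{t\ge s}\pi_{t,i}\le\kappa-1$.

Let $D_t=\|\mathbf w_t-\mathbf u\|^2$. On a mistake,

$$\|\mathbf w_t+y_t\mathbf x_t-\mathbf u\|^2\le D_t-(1+2|q_t|)+2\ell_t^* .$$

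Setting coordinate $i$ to zero increases the squared distance by at most $u_i^2$. The query probability, multiplied by $1+2|q_t|$, is at least one. Therefore

$$\mathbb ED_{t+1}\le\mathbb ED_t-\Pr[\text{mistake in round }t]+2\,\mathbb E\ell_t^*+\sum_{i\le d_t}\pi_{t,i}u_i^2 .$$

Summing over $t$, with $D_1=\|\mathbf u\|^2$, proves (8) and the upper bound.

**Lower bound.** Let $\Phi$ be the concave function on $(0,\infty)$ that interpolates $\Phi(r^i)=i$, $i\in\mathbb Z$, linearly. It satisfies

$$\Phi(rx)=\Phi(x)+1,\qquad \Phi(B/r)=-\kappa,\qquad x\Phi'(x)\le\frac r{r-1}.$$

Replace $\Phi$ on $[0,B/r]$ by a tangent at $B/r$, and define

$$G(x)=\frac1\kappa\left(\Phi(x/d_1)+\kappa+\frac r{r-1}\right).$$

Then $G(0)\ge0$ and $G(d_1)\ge1$, and $G(d_t)-G(k_t)=1$ for $t\ge2$. Also $G(d_n)\le N$ exactly when $n\le\kappa(N-1)-1/(r-1)$. Apply Lemma 3 to $S=[n]$. □

Inequality (8) has the form of Eq. (30) in [1], with the coefficient of $\|\mathbf u\|^2$ corrected from $1$ to the optimal value $\kappa$. For $B=1/2$ and $r=2$ we get $\kappa=2$. As $r\to\infty$, $\kappa$ tends to $2-B$. So, at least for rational $B$, the factor in Theorem 4(b) cannot be increased.

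### 5.3 Polynomial Growth

Put $\Gamma(B,N)=1$ if $N\le1+1/(1-B)$. Otherwise write $N-1-1/(1-B)=j+\theta$, with $j$ an integer and $0\le\theta<1$, and put

$$\Gamma(B,N)=B^{-j}\left(1+\theta\,\frac{1-B}B\right).$$

This function is continuous in both arguments.

**Theorem 6.** *Let $\alpha>0$, and fix an infinite schedule in which $d_t/t^\alpha$ converges to a positive constant. Then*

$$\lim_{T\to\infty}\frac{M_T(N)}T=1-\Gamma(B,N)^{-1/\alpha}.$$

*The same limit holds for deterministic learners on fixed streams. MT attains it with any query probability $p_T$ such that $Tp_T\to\infty$.*

*Proof.* **Lower bound.** Assume $\Gamma=\Gamma(B,N)>1$. Let $\psi$ interpolate linearly the values

$$\psi(0)=0,\qquad \psi(B^{-i})=\frac1{1-B}+i\quad(i=0,1,\dots).$$

Its successive slopes decrease by the factor $B$, so it is concave. It satisfies $\psi(x)=1+\psi(Bx)$ for $x\ge1$, and $\psi(\Gamma)=N-1$.

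Choose $a$ with $\Gamma^{-1/\alpha}<a<1$. Put $s=\lceil aT\rceil$ and $G(x)=1+\psi(x/d_s)$. Lemma 3 applies to $S=\{1\}\cup\{s,\dots,T\}$, and

$$G(d_T)\to1+\psi(a^{-\alpha})<N .$$

So for large $T$ every learner can be forced to make at least $(1-a)T$ mistakes. Let $a$ decrease to $\Gamma^{-1/\alpha}$.

**Upper bound.** By Theorem 3 and the continuity of $\Gamma$, it suffices to show for every $N$ that

$$\limsup_{T\to\infty}\frac{n_T(N)}T\le1-\Gamma(B,N)^{-1/\alpha}.\tag{9}$$

Fix $0<b<b'<B$. There is a constant $t_0$ such that

$$\frac{k_t-d_1}{d_s-d_1}\ge b'(t/s)^\alpha\qquad(t>s\ge t_0).$$

Let $c(S)\le N$, and put $W_t=V_t-1\in[0,N-1]$ for $t\in S$. The chord from $(d_1,1)$ to $(d_s,V_s)$ gives, for elements $t>s\ge t_0$ of $S$,

$$W_t\ge1+\min\{1,b'(t/s)^\alpha\}\,W_s .\tag{10}$$

In particular $W_t\ge1+b'W_s$. After deleting a bounded number of initial elements of $S$, we therefore have $W_t\ge1/(1-b)$ on the remaining set $S'$.

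If $N-1<1/(1-b)$, then $S'$ is empty. Otherwise write $N-1-1/(1-b)=j+\theta$ as above. Divide $S'$ into $j+1$ classes according to which of

$$[0,\theta],\quad(\theta,\theta+1],\quad\dots,\quad(\theta+j-1,\theta+j]$$

contains $W_t-1/(1-b)$. If $s<t$ lie in the same class, then $W_t-W_s<1$, so (10) gives $(t/s)^\alpha<1/b$. In the first class, (10) also gives

$$\frac1{1-b}+\theta\ge1+\frac{b(t/s)^\alpha}{1-b},\qquad\text{that is,}\qquad (t/s)^\alpha\le1+\theta\,\frac{1-b}b .$$

Thus $S'$ is covered by $j+1$ intervals in $(0,T]$ whose total measure under $dx/x$ is at most $L=\alpha^{-1}\ln\Gamma(b,N)$. Among subsets of $(0,T]$ of this measure, $[Te^{-L},T]$ has the greatest length. Hence

$$|S|\le T\big(1-\Gamma(b,N)^{-1/\alpha}\big)+O(1).$$

Letting $b$ increase to $B$ proves (9). □

### 5.4 The Ten-Chunk Schedule

The experiments of [1] use $B=1/2$ and ten chunks of dimensions $d_1,2d_1,\dots,10d_1$. Apply Lemma 3 with $S=[T]$ and $G(x)=\psi(x/d_1)$. Since $\psi(10)=21/4$, a separator of squared norm $21/4$ lets the adversary make any learner err in every round, however long the chunks are. For FLLS this stream can be fixed in advance. This is a worst-case construction, and it does not bear on the accuracies measured in [1].

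## 6 CONCLUSION

Without a sparsity budget, each mistake costs the adversary one unit of squared norm. With large budgets and an adversary who sees the classifier, the cost is given by recursion (1), up to a factor arbitrarily close to one. A growing feature space can restore a bound linear in $R^2\|\mathbf u\|^2$, but in large dimension its coefficient is at least $2-B$.

Several questions are not settled here. HP and MT keep dense auxiliary data, and we attain the optimal coefficient with sparse memory only under geometric growth. We have not determined the exact value for deterministic learners under constant or geometric growth. Finally, our lower bounds for general randomized learners need an adversary who sees the classifier, and we make no claim for such learners on streams fixed in advance.
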